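# Boundary Defense with Vulnerable Lines for Power System State Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Lavaei, Sojoudi and Baldick showed that convex state estimation confines a regional cyber attack if every line leaving the region has vulnerability index below one. We prove a weighted error inequality that contains their exact-recovery theorem and remains valid when this condition fails. Suppose that the network has polynomial growth and a uniformly well-conditioned sensing matrix, and that the estimator imposes an upper bound on voltages. Then the error caused by an attack of any shape and magnitude decays exponentially with the distance from the vulnerable part of its boundary. The bound holds at each bus and line outside the region, with constants independent of the network size. It covers the absolute-value and Huber losses, with or without second-order cone constraints. We also characterize the measurement sets for which some estimator confines every attack exactly in the absence of noise, and show that rescaling the measurements makes the convex program such an estimator.

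---

A corrupted measurement can move the state estimate at distant buses, because the estimator couples the whole grid. Jin, Lavaei, Sojoudi and Baldick [1] gave a local certificate that excludes this effect. They estimate squared voltage magnitudes and phasor products by a convex program, and they attach a vulnerability index to each directed line. If all lines leaving an attacked region have index below one, then the rest of the state is recovered from noiseless data.

This guarantee has four limitations.

- **(a)** One vulnerable line voids it. In the synthetic U.S. grids of [1, Table 1], between 30% and 49% of the lines are vulnerable.
- **(b)** No two buses of the inner boundary may be adjacent, and none may have two attacked neighbors. If every line lies in a triangle, no nonempty proper region qualifies.
- **(c)** The conic version assumes that the solution satisfies a "nonbinding" condition, which depends on the attack.
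- **(d)** Under noise, the error bound grows like the square root of the network size.

We address all four.

Among related results, the guarantee of [2] concerns recovery of the entire state under mutual incoherence. The papers [3, 4] study which components of a linear model survive a bounded number of corruptions. Exponential decay of sensitivity is known for banded linear systems [5], for strongly convex network problems [6], and for small perturbations of smooth programs that satisfy strong second-order conditions [7]. Those hypotheses fail here: the loss may be nonsmooth, minimizers need not be unique, and the attack is unbounded.

## From exact defense to bounded leakage

The data are $\mathbf y=\mathbf A\mathbf x^\natural+\mathbf w+\mathbf b$, where $\mathbf w$ is noise and $\mathbf b$ is the attack. The estimator minimizes a Huber loss with threshold $\psi$, and $\psi=0$ gives the absolute-value loss. We allow one addition to the programs of [1], a *voltage cap* $U$ on the variables. Any known upper bound on the squared voltage magnitudes will do.

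We call the network *regular* if its balls grow polynomially, the absolute column sums of $\mathbf A$ are bounded, and the smallest singular value of $\mathbf A$ is bounded below. This is a property of the intact network. Our vulnerability index extends that of [1] to regions of any shape. For the capped conic program, it has an explicit extra term that replaces the nonbinding condition.

**Theorem 1 (Boundary defense with leakage).** *Consider a regular network and any set $\mathcal S$ of buses. Let the measurements that involve $\mathcal S$ or its incident lines be arbitrarily corrupted. Fix $\gamma\in(0,1]$, and let $\mathcal V$ be the set of boundary buses with index above $1-\gamma$. Suppose that the program has a voltage cap, or that it is unconstrained and $\mathcal V=\emptyset$. There are $C,c>0$, independent of the network size, of $\mathcal S$ and of the attack, such that every minimizer has the following properties.*

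*(i) At each bus or line $p$ that does not touch $\mathcal S$,*
$$|\hat x_p-x^\natural_p|\le C\big(Ue^{-c\,d(p,\mathcal V)}+\|\mathbf w\|_\infty+\psi\big).$$
*The first term is absent if $\mathcal V=\emptyset$.*

*(ii) If $\psi>0$ and $\|\mathbf w\|_\infty\le c\psi$, then no measurement is flagged beyond distance $C\log(2+U/\psi)$ from $\mathcal S$. If $\mathcal V=\emptyset$, this distance is at most $C$.*

*(iii) In the setting of (ii), suppose that there are no cone constraints and that the cap, if present, exceeds the true squared voltages by at least $\psi$. Then, for $p$ as in (i), $\hat x_p$ is within $C(U+\psi)e^{-c\,d(p,\mathcal S)}$ of the least-squares estimate from the unattacked data.*

The formal statements are Theorems 2 and 3 in the supplementary material. Theorem 2 requires only a rank condition in place of regularity, and it contains the exact-recovery theorems of [1] (Proposition 1).

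For sub-Gaussian noise with parameter $\sigma$ on $n_m$ measurements, take $\psi$ to be a sufficiently large multiple of $\sigma\sqrt{\log n_m}$. With probability at least $1-2/n_m$, the noise then contributes $O(\sigma\sqrt{\log n_m})$ at every bus outside $\mathcal S$.

## Relating defense to measurement weights and cone constraints

Theorem 1 applies to any choice of measurement weights for which the network is regular. One can also choose the weights to remove all leakage. Theorem 4 shows that *some* estimator confines every attack exactly, without noise, if and only if each bus has a voltage meter and each line has two independent measurements of its own.

In that case, one explicit rescaling makes every index at most $1/2$, for all regions at once. This applies to the full measurement profile behind Table 1 of [1]. Rescaling is a classical remedy for leverage points [8]. Its price here is that the estimator trusts the voltage meters and does not repair a faulty one.

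Four examples in Section D mark the limits of the theory.

1. The exponential tail occurs, and the dependence of our rate on the stability constant is optimal.
2. Without the cap, cone constraints can spread one bad reading to every bus, even when the index is zero. Thus the nonbinding condition of [1] cannot simply be deleted.
3. The Huber program can flag a clean measurement next to the boundary, even with no noise and an index below one. The noisy theorem of [1] asserts the absence of such flags with high probability. The example explains why part (ii) excludes a neighborhood of $\mathcal S$.
4. Without a growth condition, part (i) fails.

## Conclusion

On a regular network with a voltage cap, vulnerable lines cause only an exponentially decaying leak. The vulnerability index identifies where that leak can start. Our constants are worst-case bounds, and we have not evaluated them on grid data. The bounds concern magnitudes and line phase differences. As in [1], comparing the phases of two buses requires a path that avoids the attacked region.

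## Method summary

We move a minimizer toward the true state at a speed that varies slowly over the network and is zero on the attacked region. Exponential weights of this kind go back to Combes and Thomas [9] and Agmon [10]. The motion can violate the cone constraints, so we repair it by shrinking the line variables. Optimality then bounds the weighted residual by a boundary term and a small multiple of the weighted error, which observability lets us absorb. A second, quadratic estimate gives the detection and least-squares statements.

---

# Supplementary Material

Sections A and B recall the model and estimator of [1]. Section C contains the formal results, Section D the examples, and Section E the proof of Theorem 3.

## A. Preliminaries

### A.1 Notations

The grid is a finite, simple, connected graph $\mathcal G=(\mathcal N,\mathcal L)$ with maximum degree $\Delta$ and graph distance $d$. We set $d(\cdot,\emptyset)=\infty$ and $t_+=\max(t,0)$. We identify $\mathbb C$ with $\mathbb R^2$, and $|\cdot|$ is the Euclidean norm.

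### A.2 Power system and measurement model

The true voltages satisfy $0<v_{\min}\le|v_i|\le v_{\max}$. Put $U=v_{\max}^2$ and $\eta=v_{\max}/v_{\min}$. A vector $\mathbf x\in\mathbb R^{n_x}$ has a real *block* $x_i$ for each bus and a complex block $x_\ell$ for each line. The true vector is
$$x_i^\natural=|v_i|^2,\qquad x^\natural_\ell=v_iv_j^*\quad\text{for }\ell=(i,j).$$
A line with admittance $G+\mathrm iB$ and charging susceptance $2s$ carries the flows
$$
\begin{aligned}
P_{ij}&=Gx_i-G\,\Re x_\ell-B\,\Im x_\ell, & Q_{ij}&=-(B+s)x_i+B\,\Re x_\ell-G\,\Im x_\ell,\\
P_{ji}&=Gx_j-G\,\Re x_\ell+B\,\Im x_\ell, & Q_{ji}&=-(B+s)x_j+B\,\Re x_\ell+G\,\Im x_\ell.
\end{aligned}
$$
Injections are sums of flows, and a voltage meter reads $x_i$.

The theorems use only the following structure. Each row $\mathbf a_m^\top$ of $\mathbf A$ is nonzero, has a *location* $o(m)\in\mathcal N$, and involves only that bus and its incident lines. Measurement weights are absorbed into $\mathbf A,\mathbf y,\mathbf w,\mathbf b$.

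A bus is its own location, and a line is located at one of its ends. Distances between rows and blocks are distances between their locations. Write $a_{mp}$ for block $p$ of $\mathbf a_m$, and set
$$\beta_p=\sum_m|a_{mp}|,\qquad \beta=\max_p\beta_p,\qquad \bar\beta=\beta(1+\eta\Delta).$$

## B. Two-step pipeline of state estimation

### B.1 Step 1: Estimation of $\mathbf x^\natural$

Let $\rho_0(t)=|t|$. For $\psi>0$, let $\rho_\psi(t)=t^2/(2\psi)$ if $|t|\le\psi$, and $\rho_\psi(t)=|t|-\psi/2$ otherwise. Step 1 solves
$$\min_{\mathbf x\in\mathcal C}\ \sum_m\rho_\psi(\mathbf a_m^\top\mathbf x-y_m).\tag{1}$$
The set $\mathcal C$ is one of $\mathbb R^{n_x}$, $\mathcal K$, $\mathcal U$ and $\mathcal K\cap\mathcal U$, where
$$
\begin{aligned}
\mathcal K&=\{\mathbf x:\ x_i\ge0\text{ for all }i,\ \ |x_\ell|^2\le x_ix_j\text{ for all }\ell=(i,j)\},\\
\mathcal U&=\{\mathbf x:\ |x_p|\le U\text{ for all }p\}.
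\end{aligned}
$$
All four sets are convex and contain $\mathbf x^\natural$. The first two give the programs of [1], with $\psi=n_m\lambda$, once the bad-data vector is minimized out. We call the last two *capped*. A row is *flagged* if its estimated bad datum is nonzero, that is, if $|\mathbf a_m^\top\hat{\mathbf x}-y_m|>\psi$.

### B.2 Step 2: Recovery of $\mathbf v$

Step 2 takes $\sqrt{(\hat x_i)_+}$ as the magnitude at bus $i$ and $\arg\hat x_\ell$ as the phase difference on line $\ell$. The magnitude error is at most $|\hat x_i-x_i^\natural|/v_{\min}$. If $|\hat x_\ell-x_\ell^\natural|<v_{\min}^2$, the phase error is at most $\arcsin(|\hat x_\ell-x_\ell^\natural|/v_{\min}^2)$.

Phase differences add along paths. Thus exact blocks on $\mathcal G-\mathcal S$ determine its voltages up to one rotation per component, and it suffices to analyze Step 1.

## C. Boundary defense mechanism

**Definition 1 (Attacked, boundary and clean quantities).** Fix $\mathcal S\subseteq\mathcal N$. A line is *cut* if exactly one of its ends is in $\mathcal S$. The *boundary* $\partial\mathcal S$ consists of the other ends of the cut lines.

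The *outer* blocks are the buses and lines of $\mathcal G-\mathcal S$, and the remaining blocks are *inner*. A row is *clean* if it involves only outer blocks, and *mixed* if it involves both kinds. Mixed rows are located in $\partial\mathcal S$. An *attack on $\mathcal S$* is any $\mathbf b$ that vanishes on the clean rows.

Unlike [1], we allow the mixed rows to be corrupted.

The *outer error* of $\mathbf x$ is the vector $\mathbf u$ that equals $\mathbf x-\mathbf x^\natural$ on outer blocks and zero on inner blocks. Let $\mathcal E$ be the set of outer errors of points of $\mathcal C$.

If $\mathcal C\ne\mathcal K$, every minimizer of (1) is called *admissible*. If $\mathcal C=\mathcal K$, an admissible minimizer must also satisfy the nonbinding condition of [1]: $|\hat x_\ell|^2\le\hat x_ix_j^\natural$ on every cut line $\ell=\{i,j\}$ with $i\in\mathcal S$.

**Definition 2 (Stability constant).** A weight $\varphi:\mathcal N\to(0,\infty)$ is *$\nu$-slow* if $\varphi_i\le e^\nu\varphi_j$ for all adjacent $i,j$. Extend it by $\varphi_\ell=\min(\varphi_i,\varphi_j)$ for $\ell=\{i,j\}$, and by $\varphi_m=\varphi_{o(m)}$. We call $\kappa$ a *stability constant at rate $\mu_0>0$* if
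$$\sum_p\varphi_p|u_p|\le\kappa\sum_m\varphi_m|\mathbf a_m^\top\mathbf u|\tag{2}$$
for all $\mu_0$-slow $\varphi$ and all $\mathbf u$ supported on outer blocks.

The ratios of a slow weight are bounded on a finite connected graph. Hence a finite $\kappa$ exists whenever the outer columns of $\mathbf A$ are independent, which is one of the rank hypotheses of [1]. If $\mathbf A$ has full column rank, one $\kappa$ serves every $\mathcal S$.

### C.1 Vulnerability index and leakage

**Definition 3 (Index and leakage).** Fix $r\ge1$ and $\gamma\in(0,1]$. For $j\in\partial\mathcal S$ and clean $m$, choose *shares* $s_{jm}\ge0$ such that $\sum_js_{jm}\le1$, and $s_{jm}=0$ when $d(j,m)>r$. Put
$$F_j(\mathbf u)=\sum_{m\text{ mixed},\ o(m)=j}|\mathbf a_m^\top\mathbf u|+\tau_j(u_j)_+,\qquad D_j(\mathbf u)=\sum_{m\text{ clean}}s_{jm}|\mathbf a_m^\top\mathbf u|.$$
Here $\tau_j=\frac\eta2\sum_{\text{cut }\ell\ni j}\beta_\ell$ if $\mathcal C=\mathcal K\cap\mathcal U$, and $\tau_j=0$ otherwise. The *index* and the *leakage* of $j$ are
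$$\alpha_j=\inf\{\alpha\ge0:F_j\le\alpha D_j\text{ on }\mathcal E\},\qquad \Lambda_j=\sup_{\mathbf u\in\mathcal E}\big[F_j(\mathbf u)-(1-\gamma)D_j(\mathbf u)\big].$$
Both lie in $[0,\infty]$ and do not depend on $\mathbf b$ or $\mathbf w$. Let $\mathcal V=\{j\in\partial\mathcal S:\alpha_j>1-\gamma\}$.

By definition, $\Lambda_j=0$ for $j\notin\mathcal V$. In a capped program, $|u_p|\le2U$ and $u_j\le U$, so $F_j\le3U\bar\beta$. Since $D_j\ge F_j/\alpha_j$, a capped program satisfies
$$\Lambda_j\le3U\bar\beta\Big(1-\frac{1-\gamma}{\alpha_j}\Big)\le 3U\bar\beta\qquad(j\in\mathcal V).\tag{3}$$

The following lemma is the main tool.

**Lemma 1 (Localized optimality).** *Let $\hat{\mathbf x}$ be admissible, with outer error $\mathbf u$, and put $z_m=\mathbf a_m^\top\mathbf u$. There are $h_m\in\partial\rho_\psi(\mathbf a_m^\top\hat{\mathbf x}-y_m)\subseteq[-1,1]$ such that, for every $\nu\ge0$ and every $\nu$-slow $\varphi$,*
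$$\sum_{m\text{ clean}}\varphi_mh_mz_m\le\sum_{j\in\partial\mathcal S}\varphi_jF_j(\mathbf u)+(e^\nu-1)\sum_m\sum_{p\text{ outer}}|h_m|\,|a_{mp}|\,g_p.\tag{4}$$
*Here $g_i=\varphi_i|u_i|$ for a bus, and $g_\ell=\varphi_\ell|u_\ell|+\eta(g_i+g_j)$ for a line $\ell=\{i,j\}$.*

*Proof.* The objective is finite and convex. Optimality therefore gives subgradients $h_m$ with
$$\sum_mh_m\mathbf a_m^\top(\mathbf x-\hat{\mathbf x})\ge0\qquad\text{for all }\mathbf x\in\mathcal C.\tag{5}$$
Let $\varepsilon=e^\nu-1$. For small $t\ge0$, we construct a feasible curve
$$x_i(t)=\hat x_i-t\varphi_iu_i,\qquad x_\ell(t)=\zeta_\ell(t)\,(\hat x_\ell-t\varphi_\ell u_\ell),$$
with $0\le\zeta_\ell(t)\le1$ and $\zeta_\ell(0)=1$. Before multiplication by $\zeta_\ell$, each block is a convex combination of $\hat x_p$ and $x_p^\natural$. Thus the cap and the constraints $x_i\ge0$ are preserved when present.

Put $q_\ell=\zeta_\ell'(0)\hat x_\ell$. We take $\zeta_\ell=1$ if there are no cone constraints, and also on lines with both ends in $\mathcal S$. Two kinds of lines remain.

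*Outer lines.* Let $\ell=\{i,j\}$ with $\varphi_i\ge\varphi_j=\varphi_\ell$. Convexity of the cone gives
$$|\hat x_\ell-t\varphi_ju_\ell|^2\le(\hat x_i-t\varphi_ju_i)\,x_j(t).$$
If $u_i\le0$, the first factor is at most $x_i(t)$, and we take $\zeta_\ell=1$. If $u_i>0$, we take $\zeta_\ell(t)^2=x_i(t)/(\hat x_i-t\varphi_ju_i)$, which restores the constraint. In this case $\hat x_i\ge\max(x_i^\natural,u_i)$ and $\sqrt{\hat x_j}\le\sqrt{x_j^\natural}+\sqrt{|u_j|}$. Hence
$$
|q_\ell|=\frac{(\varphi_i-\varphi_j)u_i|\hat x_\ell|}{2\hat x_i}
\le\frac{\varepsilon\varphi_j}{2}\,u_i\sqrt{\frac{\hat x_j}{\hat x_i}}
\le\frac{\varepsilon\varphi_j}2\Big(\eta u_i+\sqrt{u_i|u_j|}\Big)
\le\varepsilon\eta(g_i+g_j).
$$

*Cut lines.* Let $\ell=\{i,j\}$ with $i\in\mathcal S$, so that $u_i=0$ and $u_\ell=0$. If $u_j\le0$, then $\zeta_\ell=1$ is feasible. It is also feasible if $\mathcal C=\mathcal K$, by the nonbinding condition. Otherwise, take $\zeta_\ell(t)^2=x_j(t)/\hat x_j$. Since $\hat x_i\le U$ and $\hat x_j\ge x_j^\natural\ge U/\eta^2$,
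$$|q_\ell|=\frac{\varphi_ju_j|\hat x_\ell|}{2\hat x_j}\le\frac\eta2\varphi_j(u_j)_+.$$

Insert $\mathbf x(t)$ into (5), divide by $t$, and let $t\downarrow0$. This yields
$$\sum_mh_m\sum_p\varphi_p\,a_{mp}\cdot u_p\le\sum_m\sum_\ell|h_m||a_{m\ell}||q_\ell|.$$
If $a_{mp}\ne0$, then $0\le\varphi_m-\varphi_p\le\varepsilon\varphi_p$. Replacing $\varphi_p$ by $\varphi_m$ on the left therefore costs at most $\varepsilon\sum_{m,p}|h_m||a_{mp}|\varphi_p|u_p|$, and turns the left side into $\sum_m\varphi_mh_mz_m$.

Rows that are neither clean nor mixed have $z_m=0$. The mixed rows and the repairs on cut lines contribute at most $\sum_j\varphi_jF_j(\mathbf u)$. The replacement cost and the repairs on outer lines give the last term of (4). ∎

**Theorem 2 (Weighted leakage inequality).** *Let $\mathbf b$ be any attack on $\mathcal S$, let $\mathbf w$ be arbitrary, and let $\psi\ge0$. Suppose that (2) holds, and put*
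$$\mu=\min\Big\{\mu_0,\ \frac{\gamma}{16\bar\beta\kappa},\ \frac\gamma{8r}\Big\}.$$
*Then, for every admissible minimizer and every $\mu$-slow $\varphi$,*
$$\sum_{p\text{ outer}}\varphi_p|\hat x_p-x_p^\natural|\le\frac{6\kappa}\gamma\Big[\sum_{j\in\mathcal V}\varphi_j\Lambda_j+\sum_{m\text{ clean}}\varphi_m\big(2|w_m|+\psi/4\big)\Big].\tag{6}$$
*In particular, if $\mathcal V=\emptyset$, $\mathbf w=\mathbf 0$ and $\psi=0$, then all outer blocks are exact and no clean row is flagged.*

*Proof.* Let $E$ be the left side of (6), and let $L$ and $N$ be the two sums on the right. We may assume $L<\infty$. Put
$$Z=\sum_{m\text{ clean}}\varphi_m|z_m|,\qquad F=\sum_{j\in\partial\mathcal S}\varphi_jF_j(\mathbf u).$$
The conditions on the shares give $\sum_j\varphi_jD_j(\mathbf u)\le e^{\mu r}Z\le(1+\gamma/4)Z$. By Definition 3 and (2),
$$F\le(1-3\gamma/4)Z+L,\qquad E\le\kappa(Z+F)\le\kappa(2Z+L).\tag{7}$$

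Every $h\in\partial\rho_\psi(t)$ satisfies $ht\ge|t|-\psi/4$. The residual of a clean row is $z_m-w_m$, so
$$h_mz_m\ge|z_m|-2|w_m|-\psi/4.$$
Moreover, $\sum_pg_p\le(1+\eta\Delta)E$ and $e^\mu-1\le2\mu\le\gamma/(8\bar\beta\kappa)$. Lemma 1 and (7) now give
$$Z-N\le F+\frac{\gamma}{8\kappa}E\le(1-\gamma/2)Z+\tfrac98L.$$
Thus $Z\le(\frac94L+2N)/\gamma$. Substituting into (7) proves (6). ∎

Taking $\varphi_i=e^{-\mu d(p,i)}$ bounds the error at a single block $p$. Taking $\varphi\equiv1$ and using (3), we find that a capped program with $\mathbf w=\mathbf 0$ and $\psi=0$ has total outer error at most $18\kappa\bar\beta U|\mathcal V|/\gamma$, on any graph.

We next compare with the index of [1]. For a cut line $i\to j$, its local variables are $x_j$, the blocks $x_k$ of the neighbors $k\ne i$ of $j$, and the blocks of the lines $\{j,k\}$. Let $\mathbf A_\checkmark$ contain the rows that involve only these variables, with voltage rows at unit weight. Let $\mathbf A_\times$ contain the mixed rows at $j$. Restrict both matrices to the local variables.

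The index $\alpha_{i\to j}$ is the least number such that every sign vector $\boldsymbol\xi$ admits a solution of
$$\mathbf A_\checkmark^\top\mathbf h+\mathbf A_\times^\top\boldsymbol\xi+\sum_\ell\omega_\ell\mathbf n_\ell=\mathbf 0,\qquad\|\mathbf h\|_\infty\le\alpha_{i\to j},\quad\omega_\ell\ge0.\tag{8}$$
Here $\mathbf n_\ell$ is the gradient at $\mathbf x^\natural$ of $x_jx_k-|x_\ell|^2$, for the local lines $\ell=\{j,k\}$. Without cone constraints, $\omega_\ell=0$. We take the multiplier of the cut line itself to be zero, as in the global dual certificate of [1].

**Proposition 1 (Relation to the line vulnerability index).** *Let $\mathcal C$ be $\mathbb R^{n_x}$ or $\mathcal K$. Suppose that each boundary bus has exactly one attacked neighbor and that no two boundary buses are adjacent. Let the voltage row at $k$ have weight $\deg(k)$, which is the weight used in the gluing argument of [1]. Then there are shares with $r=1$ such that $\alpha_j\le\alpha_{i\to j}$ for every cut line $i\to j$.*

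*Proof.* Assign $j$ share $1/\deg(k)$ of each voltage row of its matrix $\mathbf A_\checkmark$, where $k$ is the location of the row, and share $1$ of each other row. A non-voltage row of $\mathbf A_\checkmark$ involves a line at $j$. That line meets no other boundary bus, so the row is used only once. A voltage row at $k$ is used by at most $\deg(k)$ boundary buses. The shares are therefore valid, and $D_j(\mathbf u)=\|\mathbf A_\checkmark\mathbf u\|_1$.

For $\mathbf x\in\mathcal K$, we have $\mathbf n_\ell^\top\mathbf x\ge0=\mathbf n_\ell^\top\mathbf x^\natural$. Indeed,
$$x_j^\natural x_k+x_k^\natural x_j\ge2|x_\ell^\natural|\sqrt{x_jx_k}\ge2|x_\ell^\natural||x_\ell|.$$
Given $\mathbf u\in\mathcal E$, let $\boldsymbol\xi$ be a sign vector of $\mathbf A_\times\mathbf u$. Multiplying (8) by $\mathbf u$ gives $F_j(\mathbf u)\le-\mathbf h^\top\mathbf A_\checkmark\mathbf u\le\alpha_{i\to j}D_j(\mathbf u)$. ∎

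Thus the exact-recovery theorems of [1], with these conventions, are instances of Theorem 2 with $\mathcal V=\emptyset$.

### C.2 Guarantees that do not depend on the network size

**Definition 4 (Regular network).** The network is *regular* with parameters $(C_0,D,\beta,\sigma_0)$ if the following conditions hold.

- Each ball of radius $R\ge0$ contains at most $C_0(1+R)^D$ buses, lines and rows.
- Each $\beta_p$ is at most $\beta$.
- $\|\mathbf A\mathbf u\|_2\ge\sigma_0\|\mathbf u\|_2$ for all $\mathbf u$, where $\sigma_0>0$.

Below, $C$ and $c$ denote positive constants that depend only on these parameters and on $\eta,\gamma,r$.

**Theorem 3 (Robust state estimation on regular networks).** *Let the network be regular, let $\mathbf b$ be any attack on $\mathcal S$, and suppose that all $\Lambda_j$ are at most $\Lambda$, where $0\le\Lambda<\infty$. The following statements hold for every admissible minimizer and every outer block $p$.*

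*1. (Bounded error) For all $\psi\ge0$ and all $\mathbf w$,*
$$|\hat x_p-x_p^\natural|\le C\Big(\Lambda e^{-c\,d(p,\mathcal V)}+\psi+\sum_{m\text{ clean}}e^{-c\,d(p,m)}|w_m|\Big).$$

*For the remaining parts, suppose that $\psi>0$ and $\|\mathbf w\|_\infty\le c\psi$.*

*2. (Decay of the bias)*
$$|\hat x_p-x_p^\natural|\le C\Big(\sum_{m\text{ clean}}e^{-c\,d(p,m)}w_m^2\Big)^{1/2}+C(\psi+\Lambda)e^{-c\,d(p,\mathcal S)}.$$

*3. (No distant false inclusion) No row with $d(m,\mathcal S)\ge C\log(2+\Lambda/\psi)$ is flagged.*

*4. (Agreement with least squares) Suppose that $\mathcal C=\mathbb R^{n_x}$, or that $\mathcal C=\mathcal U$ and $\max_i|v_i|^2+\psi\le U$. Let $\mathbf x^{\rm LS}=\mathbf x^\natural+(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top\mathbf w$. Then*
$$|\hat x_p-x_p^{\rm LS}|\le C(\psi+\Lambda)e^{-c\,d(p,\mathcal S)}.$$

The proof is in Section E. Theorem 1 follows by taking $\Lambda=3U\bar\beta$, or $\Lambda=0$ when $\mathcal V=\emptyset$. In the latter case, part 1 bounds every clean residual by $C(\psi+\|\mathbf w\|_\infty)$. Thresholding the residuals at that level then rejects no clean row, even next to the boundary.

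### C.3 Exact defense against every attack

Call a row a *voltage row*, a *single-line row* or a *multi-line row* if it involves zero, one or several line blocks, respectively. Let $\mathcal R_\ell$ be the set of single-line rows that involve $\ell$.

The measurement set is *complete* if every bus has a voltage row and $\{a_{m\ell}:m\in\mathcal R_\ell\}$ spans $\mathbb R^2$ for every line $\ell$. The real and reactive flows at one end of a line provide such a span.

**Theorem 4 (Universal boundary defense).** *Let $v_{\min}<v_{\max}$, let the phases be unrestricted, and let $\mathbf w=\mathbf 0$. The following are equivalent.*

*(a) The measurement set is complete.*

*(b) Some positive rescaling of the rows, depending only on $\mathbf A$ and $\eta$, has the following property. For $\psi=0$ and each $\mathcal C\in\{\mathbb R^{n_x},\mathcal U,\mathcal K\cap\mathcal U\}$, every minimizer of (1) is exact on the outer blocks, for every true state, every $\mathcal S$ and every attack on $\mathcal S$.*

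*(c) Some function of $\mathbf y$ is exact on the outer blocks, for every true state, every $\mathcal S$ and every attack on $\mathcal S$.*

*Under (a), the rescaling can be chosen so that every $\mathcal S$ admits shares with $r=1$ and all $\alpha_j\le1/2$.*

*Proof.* Assume (a). Then $\mathbf A$ has full column rank. Leave the multi-line rows unchanged, and put $\iota_\ell=\sum_{m\text{ multi-line}}|a_{m\ell}|$. By the spanning condition, we can scale up $\mathcal R_\ell$ until
$$\sum_{m\in\mathcal R_\ell}|a_{m\ell}\cdot\zeta|\ge4\iota_\ell|\zeta|\qquad\text{for all }\zeta\in\mathbb R^2.\tag{9}$$
With these weights, let $\chi_k$ be the sum of $|a_{mk}|$ over the non-voltage rows. Scale one voltage row at each bus $k$ to a positive weight
$$\Omega_k\ge2(\deg k+1)\Big(2\chi_k+\frac\eta2\sum_{\ell\ni k}\beta_\ell\Big).$$
The right side does not depend on the voltage weights.

Fix $\mathcal S$ and $j\in\partial\mathcal S$. Give $j$ share $1/2$ of each row of $\mathcal R_\ell$, for every outer line $\ell\ni j$. Give it share $1/(\deg k+1)$ of the chosen voltage row at each $k\notin\mathcal S$ with $d(k,j)\le1$. These rows are clean, and the shares of each row sum to at most one.

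A mixed row that involves an outer line also involves a cut line, so it is a multi-line row. Therefore
$$F_j(\mathbf u)\le\sum_{\text{outer }\ell\ni j}\iota_\ell|u_\ell|+(\chi_j+\tau_j)|u_j|.$$
For $m\in\mathcal R_\ell$, we have $|a_{m\ell}\cdot u_\ell|\le|\mathbf a_m^\top\mathbf u|+|a_{m,o(m)}||u_{o(m)}|$. Together with (9), this gives
$$F_j(\mathbf u)\le\frac14\sum_{\text{outer }\ell\ni j}\ \sum_{m\in\mathcal R_\ell}|\mathbf a_m^\top\mathbf u|+\sum_{k\notin\mathcal S,\ d(k,j)\le1}\frac{\Omega_k|u_k|}{2(\deg k+1)}=\frac12D_j(\mathbf u).$$
Thus $\alpha_j\le1/2$, and Theorem 2 with $\gamma=1/2$ proves (b).

A capped program always has a minimizer, so (b) implies (c).

Assume (c). Two states that agree on the clean rows produce the same data under suitable attacks. They must therefore agree on the outer blocks.

For $\mathcal S=\mathcal N\setminus\{i\}$, the only clean rows are the voltage rows at $i$, so one must exist. For a line $\ell=\{i,j\}$ and $\mathcal S=\mathcal N\setminus\{i,j\}$, the clean rows are $\mathcal R_\ell$ and the voltage rows at $i$ and $j$. Suppose that the vectors $a_{m\ell}$, $m\in\mathcal R_\ell$, lie on a line through the origin. Choose two states with equal magnitudes whose values of $x_\ell$ are distinct reflections in that line. They agree on the clean rows, which is a contradiction. This proves (a). ∎

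## D. Examples

Below, a *lossless line* has $G=0$, $B=-1$ and $s=0$.

**Example 1 (The exponential tail is attained).** Take a path $0,1,\dots,n$ whose lines have $G=1$, $B=-1$ and $s\in(0,1/2]$. Put $\theta=1-s$. On each line $(i,j)=(k-1,k)$, measure
$$P_{ij}=x_i-\Re x_\ell+\Im x_\ell,\qquad Q_{ij}=\theta x_i-\Re x_\ell-\Im x_\ell,\qquad P_{ji}=x_j-\Re x_\ell-\Im x_\ell.$$
The voltage rows have weight $1$ at bus $0$ and weight $s/2$ elsewhere. Then $\beta\le5$. Since $|x_\ell|\le2|x_i|+|P_{ij}|+|Q_{ij}|$ for every $\mathbf x$, the number $\kappa=6/s$ is a stability constant at every rate.

Let $x_k^\natural=1$, $x_\ell^\natural=e^{\mathrm i\pi/6}$, $U=2$, $\mathbf w=\mathbf 0$ and $\psi=0$. Add $t>0$ to the reading at bus $0$. Define $\mathbf x^*$ by
$$x_k^*=1+\theta^kt,\qquad x_\ell^*=x_\ell^\natural+\tfrac12\theta^{k-1}t\,(1+\theta-\mathrm is)\quad\text{for }\ell=(k-1,k).$$
It fits the reading at bus $0$ and all flows exactly. These rows form an invertible system.

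Their cost $J(\mathbf f)$ at $\mathbf x^*+\mathbf f$ satisfies
$$J(\mathbf f)\ge|f_0|+\sum_{k\ge1}|f_k-\theta f_{k-1}|\ge s\sum_{k\ge0}|f_k|.$$
The cost of the other rows falls by at most $\frac s2\sum_k|f_k|\le J(\mathbf f)/2$. Hence $\mathbf x^*$ is the unique unconstrained minimizer.

If $t\le1$ and $a=\theta^{k-1}t$, then
$$x^*_{k-1}x^*_k-|x_\ell^*|^2=(1+\theta)a\big(1-\cos\tfrac\pi6\big)+\tfrac12sa(1-sa)\ge0.$$
So $\mathbf x^*\in\mathcal K\cap\mathcal U$, and it is the unique minimizer for all four choices of $\mathcal C$.

The error at distance $k$ is $t\theta^k\ge te^{-12k/\kappa}$. It vanishes at no finite distance, and the order $1/\kappa$ of the rate in Theorem 2 cannot be improved. In the unconstrained program, the error is unbounded as $t\to\infty$.

**Example 2 (Uncapped cone constraints spread an attack).** Take a path $0,1,\dots,n$ of lossless lines, with all $v_k=1$, $\mathbf w=\mathbf 0$ and $\psi=0$. Measure $P_{k-1,k}$ and $Q_{k-1,k}$ with unit-norm rows. Measure all voltages, with weights in $[1,2]$. Change the reading at bus $0$ to $T>1$.

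For $\mathcal S=\{0\}$ there are no mixed rows, so $\alpha_{0\to1}=0$. The unconstrained program is therefore exact on the outer blocks.

Now let $\mathcal C=\mathcal K$. Minimizing over the line block leaves the cost
$$2^{-1/2}\big(x_{k-1}-\sqrt{x_{k-1}x_k}\big)_+$$
for line $(k-1,k)$. This cost increases with $x_{k-1}$ at rate at most $2^{-1/2}<1$, so optimality forces $\hat x_0\ge T$.

If $\hat x_k<\hat x_{k-1}$, the right derivative of the objective in $x_k$ is at most
$$2+2^{-1/2}-2^{-3/2}\sqrt{\hat x_{k-1}/\hat x_k}.$$
It must be nonnegative, so $\hat x_k\ge\hat x_{k-1}/64$. Thus $\hat x_k\ge64^{-k}T$, and every bus estimate diverges as $T\to\infty$.

**Example 3 (A false positive below index one).** Take a star with center $1$ and leaves $0,2,3$, with voltage meters at the leaves only. Line $(0,1)$ is lossless, and $P_{01},Q_{01},Q_{10}$ are measured. Lines $(1,2)$ and $(1,3)$ have $G=1$ and $s=0$, with $B=-1$ and $B=-5$ respectively. On each of them, measure $P_{k1},P_{1k},Q_{1k}$. All rows have unit norm. Let $\mathcal S=\{0\}$, $\mathbf w=\mathbf 0$, $\psi>0$ and $\mathcal C=\mathbb R^{n_x}$.

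For $k=2,3$, the normalized rows $(x_k,P_{k1},P_{1k},Q_{1k})$ are independent. They express $x_1$ with the coefficients
$$\boldsymbol\lambda_2=(1,-\sqrt3,0,\sqrt3),\qquad \boldsymbol\lambda_3=\big(1,-\sqrt{27},-\tfrac{12}{13}\sqrt{27},\tfrac5{13}\sqrt{51}\big).$$
The only mixed row is $Q_{10}$, whose coefficient on $x_1$ is $1/\sqrt2$. Taking $\mathbf h=\mp(3\boldsymbol\lambda_2,\boldsymbol\lambda_3)/(4\sqrt2)$ in (8) gives $\alpha_{0\to1}\le\sqrt{27/32}<1$.

Add $T\ge8\psi$ to the reading at bus $0$, and suppose that no clean row is flagged. Let $h_m$ now denote the derivative of $\rho_\psi$ at the optimal residual of row $m$. Stationarity in $x_k$ and $x_{(1,k)}$ shows that these derivatives form a vector $f_k\boldsymbol\lambda_k$ on group $k$. The residuals there equal $\psi h_m$, so $\psi f_k\|\boldsymbol\lambda_k\|_2^2=u_1$.

We have $\|\boldsymbol\lambda_2\|_2^2=7$, $\|\boldsymbol\lambda_3\|_2^2>50$ and $\sqrt3|f_2|\le1$. Stationarity in $x_1$ then gives
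$$|h_{Q_{10}}|=\sqrt2\,|f_2+f_3|\le\tfrac{57}{50}\sqrt{2/3}<1.$$
Stationarity in $\Re x_{(0,1)}$ and $x_0$ shows that $|h_m|<1$ also for $Q_{01}$ and for the voltage row at bus $0$. These three residuals are therefore smaller than $\psi$. Consequently,
$$T\le\psi+2\sqrt2\,\psi+|u_1|\le\big(1+2\sqrt2+7/\sqrt3\big)\psi<8\psi,$$
which is a contradiction.

**Example 4 (Growth matters).** Take a complete binary tree of lossless lines, with $P_{ij},Q_{ij},Q_{ji}$ measured without rescaling. The voltage rows have weight $1$ at the leaves and $1/2$ at the internal buses. The parameters $\beta$ and $\sigma_0$ can be chosen independently of the depth. Let all $v_i=1$, $U=2$, $\mathbf w=\mathbf 0$ and $\psi=0$, and let every leaf report $2$.

Put $f_i=x_i-2$ and $J=\sum_{\text{leaves}}|f_i|+\sum_{\{i,j\}\in\mathcal L}|f_i-f_j|$. Summing $|f_{\rm parent}|\le|f_{\rm parent}-f_{\rm child}|+|f_{\rm child}|$ over all lines gives $\sum_{\text{internal}}|f_i|\le J$. The cost at $\mathbf x$ therefore exceeds the cost at the feasible point $2\mathbf x^\natural$ by at least $J/2$. Every minimizer has error $1$ at the root, whatever the depth.

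## E. Proof of Theorem 3

The first assertion of the next lemma is the standard decay estimate of [5, 7]. We include its short proof.

**Lemma 2 (Uniform stability).** *On a regular network, there is $\mu_0>0$, depending only on the regularity parameters, such that blocks of $(\mathbf A^\top\mathbf A)^{-1}$ and of $\mathbf A^+=(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top$ at distance $d$ have norm at most $Ce^{-2\mu_0d}$. Moreover, for all $\mathbf u$ and all $\mu_0$-slow $\varphi$,*
$$\sum_p\varphi_p|u_p|^k\le C\sum_m\varphi_m|\mathbf a_m^\top\mathbf u|^k\qquad(k=1,2).\tag{10}$$

*Proof.* By Cauchy–Schwarz, $\|\mathbf A\|_2^2\le M:=(\Delta+1)\beta^2$. Hence
$$(\mathbf A^\top\mathbf A)^{-1}=M^{-1}\sum_{n\ge0}(\mathbf I-\mathbf A^\top\mathbf A/M)^n.$$
The $n$th power has norm at most $(1-\sigma_0^2/M)^n$ and couples only blocks within distance $2n$. This proves the decay, and multiplication by $\mathbf A^\top$ preserves it.

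Write $\mathbf u=\mathbf A^+\mathbf A\mathbf u$. Polynomial growth, together with Cauchy–Schwarz when $k=2$, gives
$$|u_p|^k\le C\sum_me^{-2\mu_0d(p,m)}|\mathbf a_m^\top\mathbf u|^k.$$
Multiply by $\varphi_p$, use $\varphi_p\le e^{\mu_0d(p,m)}\varphi_m$, and sum over $p$. ∎

*Proof of Theorem 3.* We use the notation of Lemma 1.

**Part 1.** By Lemma 2, Theorem 2 applies with $\kappa\le C$ and $\mu\ge c$. Take $\varphi_i=e^{-\mu d(p,i)}$, so that $\varphi_p\ge e^{-\mu}$. Polynomial growth gives $\sum_{j\in\mathcal V}\varphi_j\le Ce^{-\mu d(p,\mathcal V)/2}$. The claim now follows from (6).

**Part 2.** Assume $\|\mathbf w\|_\infty\le\psi$, and put $\delta_m=z_m-w_m$ for every row. The estimate just proved gives $C_1\ge1$ such that, for all blocks and rows,
$$|u_p|\le C_1\big(\psi+\Lambda e^{-\mu d(p,\mathcal S)/2}\big),\qquad |\delta_m|\le C_1\big(\psi+\Lambda e^{-\mu d(m,\mathcal S)/2}\big).\tag{11}$$
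On a clean row, $\delta_m$ is the residual and $\psi h_m$ is its truncation to $[-\psi,\psi]$. It follows that
$$\delta_m^2\le2C_1\psi h_m\delta_m+4C_1^2\Lambda^2e^{-\mu d(m,\mathcal S)}.\tag{12}$$
Indeed, the first term suffices if $|\delta_m|\le2C_1\psi$. Otherwise the second term suffices, by (11).

Fix an outer block $p_0$, and let $\varphi_i=e^{-\nu d(p_0,i)}$ with $0<\nu\le\mu$. Until $\nu$ is chosen, all constants are independent of it. Define
$$T=\sum_{m\text{ clean}}\varphi_m\delta_m^2,\qquad W=\sum_{m\text{ clean}}\varphi_mw_m^2,$$
$$E_2=\sum_p\varphi_p|u_p|^2,\qquad H=(\psi+\Lambda)^2\sum_{i\in\mathcal N}\varphi_ie^{-\mu d(i,\mathcal S)}.$$
Mixed rows lie at distance one from $\mathcal S$ and have $|z_m|\le C(\psi+\Lambda)$. Thus (10) gives
$$E_2\le C(T+W+H).\tag{13}$$

Multiply (4) by $\psi$. By (11), the boundary term and the contributions of the mixed rows total at most $CH$. On clean rows, $\psi|h_m|\le|\delta_m|$. If $a_{mp}\neq0$, then
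$$g_p\le C\varphi_m\sum_{p':\,d(p',m)\le1}|u_{p'}|.$$
Cauchy–Schwarz and $e^\nu-1\le2\nu$ therefore give
$$\sum_{m\text{ clean}}\varphi_m\psi h_mz_m\le CH+C\nu\sqrt{TE_2}.$$
On clean rows, we also have $\psi h_m\delta_m\le\psi h_mz_m+|\delta_m||w_m|$. Summing (12) with the weights $\varphi_m$ and using (13), we obtain
$$T\le CH+C\sqrt{TW}+C\nu(T+W+H).$$
Choose $\nu$ so that $C\nu\le1/4$, and use $C\sqrt{TW}\le T/4+C^2W$. This yields $T\le C(W+H)$, and hence $E_2\le C(W+H)$.

Finally, the triangle inequality gives
$$\nu d(p_0,i)+\mu d(i,\mathcal S)\ge\tfrac\nu2d(p_0,\mathcal S)+\tfrac\nu2d(p_0,i).$$
So $H\le C(\psi+\Lambda)^2e^{-\nu d(p_0,\mathcal S)/2}$. Since $|u_{p_0}|^2\le e^\nu E_2$, part 2 follows.

**Part 3.** By part 2, the quantities $|u_p|$ and $|\delta_m|$ at distance $d$ from $\mathcal S$ are at most
$$C\|\mathbf w\|_\infty+C(\psi+\Lambda)e^{-cd}.$$
Require $\|\mathbf w\|_\infty\le\psi/(2C)$. Both quantities are then smaller than $\psi$ whenever $d\ge R:=C_2\log(2+\Lambda/\psi)$, for a sufficiently large $C_2$. We may assume $R\ge2$. Rows at such distances are clean, so their residual is $\delta_m$ and they are not flagged.

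**Part 4.** Put $\mathbf f=\mathbf A^\top(\mathbf A\mathbf u-\mathbf w)=\mathbf A^\top\boldsymbol\delta$. On outer blocks,
$$\hat{\mathbf x}-\mathbf x^{\rm LS}=\mathbf u-\mathbf A^+\mathbf w=(\mathbf A^\top\mathbf A)^{-1}\mathbf f.$$

Suppose that $d(p,\mathcal S)\ge R+1$. Every row that involves $p$ is clean and unflagged, so it has $\delta_m=\psi h_m$. The cap, if present, is inactive at $p$, because $|u_p|<\psi$. Varying block $p$ in (5) shows that $f_p=0$.

If instead $d(p,\mathcal S)<R+1$, then $\psi e^{d(p,\mathcal S)/C_2}\le C(\psi+\Lambda)$. Together with (11), the two cases give
$$|f_p|\le C(\psi+\Lambda)e^{-c\,d(p,\mathcal S)}\qquad\text{for every block }p.$$
By Lemma 2, for every outer block $p$,
$$|\hat x_p-x_p^{\rm LS}|\le C(\psi+\Lambda)\sum_{p'}e^{-2\mu_0d(p,p')-c\,d(p',\mathcal S)}.$$
The triangle inequality and polynomial growth bound the sum by $Ce^{-\min(\mu_0,c)\,d(p,\mathcal S)}$. This completes the proof. ∎
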